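# A Short Proof of the Error Bounds for the Density-convoluted Support Vector Machine with Streaming Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short proof of the $\ell_1$ and $\ell_2$ error bounds of Rao, Guo, Lian and Qi for the online lasso estimator of the density-convoluted support vector machine. Each estimate is compared with its predecessor, at which the historical quadratic form vanishes. The accumulated Hessian then drops out, and one concentration inequality for a Lipschitz loss suffices. The proof needs no lower bound on the bandwidth and reduces the power of the sparsity in the sample size condition from nine to three. We also derive the linear representation of the online debiased estimator under the original scaling condition. It contains a smoothing bias that the original statement omits. This bias vanishes under undersmoothing, and an example shows that it can otherwise diverge.

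*Key words and phrases:* Contraction inequality, Debiased lasso estimator, Proximal point method, Streaming data, Support vector machine.

## 1. Introduction

When data arrive in batches and cannot be stored, an estimator must be updated from summaries of the past. Renewable estimation (Luo and Song, 2020) does this by replacing the historical loss with a quadratic form built from earlier Hessian matrices. Luo et al. (2023) developed a lasso version for generalized linear models, and Xie et al. (2025) treated smoothed quantile regression.

Work on the high-dimensional problem has followed two directions. The first keeps the purely quadratic summary. Rao et al. (2025), henceforth RGLQ, applied it to the density-convoluted support vector machine (DCSVM) of Wang et al. (2023). Their Theorem 2 bounds the error of the online lasso estimator, and their Theorem 3 builds a debiased expansion on that bound. Zhou et al. (2026) studied the same recursion. The second direction adds historical gradients to the summary. In this way Gao et al. (2026) and Weng et al. (2026) obtained constants free of the number of batches, for generalized linear models and quantile regression respectively. Their results concern a different estimator.

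The usual analysis shows that the summary approximates the historical loss. Gao et al. (2026) and Weng et al. (2026) control the Taylor remainders of all earlier batches. RGLQ attribute their strong sparsity condition to the analysis of differences between Hessian matrices. (We rely on their main text for this description; their supplement was not available to us.) Such an analysis is delicate for a smoothed hinge loss, whose higher derivatives grow as the bandwidth shrinks.

In this paper, we prove Theorem 2 of RGLQ without showing that the summary approximates anything. The quadratic form is nonnegative and vanishes at the previous estimate. Hence an update cannot increase the penalized loss of the *current* batch. A two-sided bound on that loss then closes an induction over the batches. No empirical Hessian is estimated, and no cone condition or optimality equation is used. The sample Hessians appear only afterwards, when we prove a corrected form of Theorem 3 of RGLQ.

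The ingredients are classical. The descent property is that of the proximal point method (Rockafellar, 1976). The combination of contraction with localization by convexity follows van de Geer (2007, 2008). The population calculation follows the approach of Koo et al. (2008) and Rybak et al. (2025). Our contribution is the use of descent to remove the historical Hessians from the estimation proof.

Section 2 defines the estimators and Section 3 states the results. Section 4 gives two examples, and Section 5 concludes. All proofs are in the Supplementary Materials below. The proof of the error bounds is contained in Sections S1–S3.

**Notations.** For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry, $\|\cdot\|_1$ the sum of the absolute entries, and $\|\cdot\|_{L_1}$ the largest absolute column sum. The coordinate vectors are $e_j$, and $x_{-d}$ is $x$ without its $d$-th entry. Constants, including those implicit in $\lesssim$ and $\asymp$, never depend on the dimension, the sparsity, the sample sizes or the number of batches. The value of $C$ may change between lines.

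## 2. Methodology

### 2.1 Density-convoluted Support Vector Machine

Let $(x,y)\in\mathbb R^p\times\{-1,1\}$ with $p\ge2$, and put $z=yx$. The target $\beta^0$ minimizes $E(1-z^\top\beta)_+$ and has $s$ nonzero entries. The Hessian at the target is $H=E\{\delta(1-z^\top\beta^0)zz^\top\}$, where $\delta$ is the Dirac function.

For a symmetric probability density $K$ and a bandwidth $h>0$, the smoothed loss is $L_h(t)=\int(1-t-hv)_+K(v)\,dv$. It is convex and 1-Lipschitz, with

$$L_h'(t)=-\int \mathbb I(t\le 1-hv)K(v)\,dv,\qquad L_h''(t)=\frac1hK\Big(\frac{1-t}{h}\Big).$$

Write $R_h(\beta)=EL_h(z^\top\beta)$, with gradient $S_h(\beta)$ and Hessian $H_h(\beta)$.

### 2.2 Online Lasso Estimator

Independent copies of $(x,y)$ arrive in $b$ batches of sizes $n_1,\dots,n_b$. Let $N_l=n_1+\dots+n_l$. Throughout, the batches are balanced: for a constant $a\ge1$,

$$a^{-1}\le ln_l/N_l\le a\quad(l\ge1),\qquad N_l\le aN_{l-1}\quad(l\ge2).\tag{2.1}$$

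Let $\hat L_l(\beta)$ be the average of $L_{h_l}(z^\top\beta)$ over batch $l$, with gradient $\hat S_l$ and Hessian $\hat H_l$. Starting from $\hat Q_0=0$ and $\hat\beta_0=0$, the estimator is any sequence satisfying

$$\hat\beta_l\in\arg\min_\beta\Big\{\tfrac12(\beta-\hat\beta_{l-1})^\top\hat Q_{l-1}(\beta-\hat\beta_{l-1})+n_l\hat L_l(\beta)+N_l\lambda_l\|\beta\|_1\Big\},\tag{2.2}$$

where $\hat Q_l=\hat Q_{l-1}+n_l\hat H_l(\hat\beta_l)$.

### 2.3 Online Debiased Lasso Estimator

Put $w_l=n_l/N_b$ and $\bar Q=\hat Q_b/N_b$. As in Cai et al. (2011), let $\hat\Theta$ minimize $\|\Theta\|_1$ subject to $\|\Theta\bar Q-I\|_{\max}\le\gamma$, for a tolerance $\gamma>0$. The debiased estimator of RGLQ is

$$\hat\beta^{de}=\hat\beta_b-\hat\Theta\sum_{l=1}^bw_l\big\{\hat S_l(\hat\beta_l)+\hat H_l(\hat\beta_l)(\hat\beta_b-\hat\beta_l)\big\}.\tag{2.3}$$

## 3. Theoretical Results

We work under the following assumptions.

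**Assumption 1.** For constants $u\ge1$ and $\mu_1$, we have $\|x\|_\infty\le u$ and $E|v^\top x|\le\mu_1\|v\|_2$ for all $v$.

**Assumption 2.** The eigenvalues of $H$ lie in $[M^{-1},M]$ for a constant $M$.

**Assumption 3.** The minimizer $\beta^0$ is unique, and $|\beta_d^0|\ge2r_0$ for some index $d$ and a constant $r_0>0$.

**Assumption 4.** Given $(y,x_{-d})$, the variable $x_d$ has a density on $\mathbb R$ whose supremum and Lipschitz constant are bounded by a constant.

**Assumption 5.** The kernel $K$ is a fixed, symmetric, Lipschitz probability density with finite second moment.

Set $\eta_l=(s\log p/N_l)^{1/4}$ and $c_0=64u\sqrt{2a}$. For a constant $c_1\ge c_0$, the tuning parameters satisfy

$$c_0\sqrt{\log p/N_l}\le\lambda_l\le c_1\sqrt{\log p/N_l},\qquad 0<h_l\le c_1\eta_l.\tag{3.4}$$

**Remark 1.** These conditions hold in the setting of RGLQ, whose conventions we read as follows.

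- The quantity $\mu_1$, which appears in their Lemma 1, is a constant.
- Their bounds on $1/\beta^0_d$ and on the derivatives of the densities are bounds in absolute value. Their kernel is nonnegative, as the convexity of $L_h$ requires.
- The constant in $\lambda_l$ is sufficiently large, as their Lemma 2 also requires.
- Balanced batches satisfy (2.1). RGLQ display its first part, which implies the second, with constant 2, once $l\ge2a$. Example 2 shows that their theorem fails if the second part is dropped for the first few batches.

### 3.1 Smoothing Bias and Stochastic Error

The first lemma describes the population loss near $\beta^0$.

**Lemma 1.** *Under Assumptions 1 and 3–5, the density of $z^\top\beta^0$ is bounded by a constant. Moreover, for $h>0$ and $\|\Delta\|_1\le r_0$,*

$$\|S_h(\beta^0)\|_2\le Ch^2,\qquad\max_j\|\{H_h(\beta^0+\Delta)-H\}e_j\|_2\le C(h+\|\Delta\|_1),\tag{3.5}$$

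*and, for a constant $C_1$,*

$$\big|R_h(\beta^0+\Delta)-R_h(\beta^0)-\tfrac12\Delta^\top H\Delta\big|\le C_1(h+\|\Delta\|_1)^2\|\Delta\|_2.\tag{3.6}$$

The second lemma is standard. It is the only probabilistic input to the error bounds.

**Lemma 2.** *Let $z_1,\dots,z_n$ be independent copies of $z$, where $\|z\|_\infty\le u$. Let $\phi(z,\cdot)$ be $\Lambda$-Lipschitz with $\phi(z,0)=0$. For $r>0$ and $\tau\ge\log(2p)$, with probability at least $1-e^{-\tau}$,*

$$\sup_{\|\Delta\|_1\le r}\Big|\frac1n\sum_{i=1}^n\phi(z_i,z_i^\top\Delta)-E\phi(z,z^\top\Delta)\Big|\le8\Lambda ur\sqrt{\tau/n}.$$

### 3.2 Estimation Error of Online Lasso Estimator

**Theorem 1.** *Suppose that Assumptions 1–5, (2.1) and (3.4) hold. There are constants $A_0$ and $D$ such that, if $D^bs^3\log p\le N_b$, then with probability at least $1-p^{-1}$,*

$$\|\hat\beta_l-\beta^0\|_1\le A_0^l\,s\lambda_l,\qquad\|\hat\beta_l-\beta^0\|_2\le A_0^l\sqrt s\,\lambda_l,\qquad l=1,\dots,b.$$

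*This remains true if $\hat Q_1,\dots,\hat Q_{b-1}$ in (2.2) are replaced by arbitrary, possibly data-dependent, positive semidefinite matrices.*

Write $\ell_b=b\{1+\log(N_b/n_1)\}$. The growth conditions of RGLQ, from their Section 2.2 and Theorem 2, are

$$\log p=O(n_1^{1/4}),\qquad s^9\ell_b^2\log p=o(N_b),\qquad b=o(\log N_b).\tag{3.7}$$

**Corollary 1** (Theorem 2 of RGLQ)**.** *Under Assumptions 1–5, (2.1), (3.4) and (3.7), the conclusion of Theorem 1 holds for all sufficiently large $N_b$.*

Thus both constants $c_b^{(1)}$ and $c_b^{(2)}$ of RGLQ can be taken to be $A_0^b$. As in their theorem, the constants depend on $b$ but not on $N_b$. The case $b=1$ of Theorem 1 gives the offline error bounds.

### 3.3 Asymptotic Properties of Online Debiased Lasso Estimator

Let $\Theta_0=H^{-1}$ and $C_0=\|\Theta_0\|_{L_1}$.

**Assumption 6.** For a fixed $q\in[0,1)$, we have $\max_j\sum_k|\Theta_{0,jk}|^q\le C_r$, where $0^0=0$. Unlike our other constants, $C_0$ and $C_r$ may grow with $N_b$.

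Debiasing requires a consistent Hessian estimate, so we now impose a lower bound on the bandwidth.

**Lemma 3.** *Assume the conditions of Corollary 1. Let $p\to\infty$ and $h_l\gtrsim\eta_l^\alpha$ for a fixed $\alpha\in[1,3/2)$. There is a constant $C_3$ such that, with probability tending to one, $\|\hat H_l(\beta)-H\|_{\max}\le C_3\eta_l$ for all $l\le b$ and all $\beta$ on the segment from $\beta^0$ to $\hat\beta_l$.*

The next lemma is deterministic.

**Lemma 4.** *Suppose that Assumptions 2 and 6 hold and $C_0\|\bar Q-H\|_{\max}\le\gamma$. Then each row of $\hat\Theta$ has $\ell_1$-norm at most $C_0$, and each row of $\hat\Theta-\Theta_0$ has $\ell_1$-norm at most $(8M+4)C_r\gamma^{1-q}$.*

**Theorem 2.** *Assume the conditions of Lemma 3, Assumption 6, and the scaling condition of RGLQ,*

$$C_r^4C_0^{4-4q}s^{13-9q}(\log p)^{3-q}\ell_b^{1-q}=o(N_b^{1-q}).\tag{3.8}$$

*If $2C_3C_0\eta_b\le\gamma\lesssim C_0s\eta_b\ell_b^{1/4}$, then*

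$$\sqrt{N_b}(\hat\beta^{de}-\beta^0)=Z_b+B_b+U_b,\qquad\|U_b\|_\infty=o_p(1),$$

*where*

$$Z_b=-\frac{\Theta_0}{\sqrt{N_b}}\sum_{l=1}^bn_l\{\hat S_l(\beta^0)-S_{h_l}(\beta^0)\},\qquad B_b=-\frac{\Theta_0}{\sqrt{N_b}}\sum_{l=1}^bn_lS_{h_l}(\beta^0).$$

*Moreover, $\|B_b\|_\infty\to0$ if $\sum_ln_lh_l^2=o(\sqrt{N_b})$. This holds, with no further condition, for $h_l=\eta_l^{7/5}$.*

**Remark 2.** Theorem 3 of RGLQ asserts this representation without $B_b$. We obtain exactly their conclusion for undersmoothed bandwidths, and Example 1 shows that it is false in general for $h_l=\eta_l$. Weng et al. (2026) retain the analogous bias term in quantile regression and also remove it by undersmoothing.

**Remark 3.** When $h_l\asymp\eta_l$, the quantity $\omega_{N_b}$ in Lemma 3 of RGLQ has order $s\eta_b\{1+\log(N_b/n_1)\}+\eta_1$. Their tolerance, a large multiple of $C_0\omega_{N_b}$, therefore lies in our range whenever $N_b=O(bn_1)$, as with equal batches. If $N_b/n_1$ grows faster than $b$, our proof covers that tolerance after $b$ is replaced by $N_b/n_1$ in (3.8).

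## 4. Examples

Let $\varphi$ be a smooth, compactly supported density that is constant and positive near 1 and satisfies $\int_{-\infty}^1t\varphi(t)\,dt=0$. A suitable mixture of a bump around 1 and a bump on the negative half-line has these properties. Let $z_1$ have density $\varphi$. Let $z_2,\dots,z_p$ have a fixed, continuous, symmetric, compactly supported density with variance $\sigma^2$. Take these variables and a uniform sign $y$ independent, and put $x=yz$.

The hinge risk has zero gradient at $e_1$, and its Hessian there is $H=\varphi(1)\operatorname{diag}(1,\sigma^2,\dots,\sigma^2)$. Hence $\beta^0=e_1$ and $s=1$. With the Gaussian kernel, Assumptions 1–6 hold, both here and in RGLQ, with $q=0$ and bounded $C_0,C_r$. In both examples $b=2$, $\lambda_l=c_0\sqrt{\log p/N_l}$ and $p\to\infty$.

**Example 1** (The bias cannot be omitted)**.** Take $n_1=n_2=p$ and $h_l=\eta_l$, so that Theorem 2 applies. The function $G(t)=\int_{-\infty}^tw\varphi(w)\,dw$ has $G(1)=0$ and $G''(1)=\varphi(1)$. By dominated convergence,

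$$e_1^\top S_h(\beta^0)=-\int K(v)G(1-hv)\,dv=-\{\varphi(1)/2+o(1)\}h^2\qquad(h\to0).$$

Therefore $e_1^\top B_2=\{1/2+o(1)\}N_2^{-1/2}\sum_ln_lh_l^2\asymp\sqrt{\log p}$. The remainder in Theorem 3 of RGLQ equals $B_2+U_2$, so it diverges.

**Example 2** (The first batches must be balanced)**.** Take $n_1=p$, $n_2=p^4$ and $h_2=\eta_2$. Then (3.7) and the first part of (2.1) hold, but the second part fails. Write $z^{(i)}$ for the observations in the first batch. Since $Ez_1>0$, with probability tending to one $\|\hat S_1(0)\|_\infty>\lambda_1$ for every $h_1$, and so $\hat\beta_1\ne0$.

Fix such data and let $h_1\to0$. At a nonzero coordinate $j$ of $\hat\beta_1$, optimality gives

$$\sum_i\pi_iz^{(i)}_j=\pm n_1\lambda_1,\qquad\pi_i=\Phi\{(1-\hat\beta_1^\top z^{(i)})/h_1\},$$

where $\Phi$ is the standard normal distribution function. Almost surely, none of these finitely many equations has a solution $\pi\in\{0,1\}^{n_1}$. Hence for each $h_1$ some $\pi_i$ lies in $[\epsilon,1-\epsilon]$, with $\epsilon>0$ depending only on the data. For this $i$, we have $\hat\beta_1^\top z^{(i)}=1+O(h_1)$ and $\hat Q_1\succeq\epsilon' z^{(i)}z^{(i)\top}/h_1$, with $\epsilon'>0$ also depending only on the data.

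The vector $\hat\beta_1$ stays bounded. Comparison with it shows that the quadratic term in (2.2) stays bounded at $\hat\beta_2$. Thus $\hat\beta_2^\top z^{(i)}=1+O(\sqrt{h_1})$, and

$$\liminf_{h_1\to0}\,u\|\hat\beta_2-\beta^0\|_1\ge\min_i|1-z_1^{(i)}|.$$

The right side exceeds $2up^{-3/2}$ with probability tending to one. By Fatou's lemma, a sufficiently small deterministic $h_1$ gives $\|\hat\beta_2-\beta^0\|_1\ge p^{-3/2}$ with probability tending to one. This is of larger order than $s\lambda_2\asymp p^{-2}\sqrt{\log p}$.

## 5. Conclusion

The error bounds for the online DCSVM follow from descent, convexity and the Lipschitz property of the loss. The same proof applies to any convex Lipschitz loss that satisfies (3.6).

The proof also shows what such bounds mean. They guarantee that each update preserves the previous accuracy up to a constant factor, which is why the quality of $\hat Q_l$ plays no role. Constants that are uniform in $b$ would require an argument that uses the information in the summary, such as those of Gao et al. (2026) and Weng et al. (2026) for the modified estimator.

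## Supplementary Materials

### S1. Proof of Lemma 1

Condition on $(y,x_{-d})$, and let $\varphi$ be the conditional density of $z_d$. It is bounded, Lipschitz, and zero outside $[-u,u]$. Fix an index $j$ and a unit vector $\theta$, and let $m$ be one of $1$, $\theta^\top z$ and $z_j\theta^\top z$.

As a function of $z_d$, $m$ is a polynomial of degree at most two. Its coefficients are bounded by $W=u(1+|\theta_{-d}^\top z_{-d}|)$, and $EW\le u(1+\mu_1)$. Hence $\psi=m\varphi$ vanishes outside $[-u,u]$, and its supremum norm and Lipschitz constant are at most $CW$.

Let $\beta=\beta^0+\Delta$, so that $|\beta_d|\ge r_0$. For bounded measurable $g$, a change of variables gives

$$E\{m\,g(z^\top\beta)\}=\int g(t)J(t,\beta)\,dt,\qquad J(t,\beta)=\frac{E\psi(\xi)}{|\beta_d|},\qquad\xi=\frac{t-z_{-d}^\top\beta_{-d}}{\beta_d}.$$

Let $\xi^0$ be the value of $\xi$ at $(t,\beta)=(1,\beta^0)$, and put $k=t-1-z_{-d}^\top\Delta_{-d}$. Then

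$$\beta_d(\xi-\xi^0)=k-\Delta_d\xi^0,\qquad\beta_d^0(\xi-\xi^0)=k-\Delta_d\xi.$$

If either $\xi$ or $\xi^0$ lies in $[-u,u]$, one of these identities gives $|\xi-\xi^0|\le(|t-1|+u\|\Delta\|_1)/r_0$. Otherwise $\psi(\xi)=\psi(\xi^0)=0$. Since also $\big||\beta_d|^{-1}-|\beta_d^0|^{-1}\big|\le\|\Delta\|_1/r_0^2$, we obtain

$$|J(t,\beta)|\le C,\qquad|J(t,\beta)-J(1,\beta^0)|\le C(|t-1|+\|\Delta\|_1).\tag{S.1}$$

For $m=1$, this bounds the density of $z^\top\beta^0$. In particular, the hinge risk is differentiable at its minimizer, so $E\{z\,\mathbb I(z^\top\beta^0\le1)\}=0$.

For $m=\theta^\top z$, the function $G(t)=\int_{-\infty}^tJ(w,\beta^0)\,dw$ therefore has $G(1)=0$. By (S.1), $|G(1-hv)+hvJ(1,\beta^0)|\le Ch^2v^2$. Since $\theta^\top S_h(\beta^0)=-\int K(v)G(1-hv)\,dv$ and $\int vK(v)\,dv=0$, the first bound in (3.5) follows.

For $m=z_j\theta^\top z$, we have $\theta^\top He_j=J(1,\beta^0)$ and $\theta^\top H_h(\beta)e_j=\int K(v)J(1-hv,\beta)\,dv$. Thus (S.1) gives the second bound in (3.5).

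Finally, Taylor's formula and (3.5) bound the left side of (3.6) by $Ch^2\|\Delta\|_2+C(h+\|\Delta\|_1)\|\Delta\|_1\|\Delta\|_2$. This proves (3.6). ∎

### S2. Proof of Lemma 2

Let $Y$ be the supremum, and let $\varepsilon_i$ be independent uniform signs. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) states that

$$E\sup_{t\in T}\Big|\sum_i\varepsilon_i\phi_i(t_i)\Big|\le2\Lambda\, E\sup_{t\in T}\Big|\sum_i\varepsilon_it_i\Big|$$

for bounded $T\subset\mathbb R^n$ and $\Lambda$-Lipschitz functions $\phi_i$ vanishing at zero. Symmetrization, contraction and the sub-Gaussian maximal inequality give, in turn,

$$EY\le\frac2nE\sup_{\|\Delta\|_1\le r}\Big|\sum_i\varepsilon_i\phi(z_i,z_i^\top\Delta)\Big|\le\frac{4\Lambda r}nE\Big\|\sum_i\varepsilon_iz_i\Big\|_\infty\le4\Lambda ur\sqrt{\frac{2\log(2p)}n}.$$

Changing one observation changes $Y$ by at most $c=2\Lambda ur/n$. The bounded differences inequality (Boucheron et al., 2013, Theorem 6.2) then gives $P(Y>EY+c\sqrt{n\tau/2})\le e^{-\tau}$. The lemma follows because $5\sqrt2<8$. ∎

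### S3. Proofs of Theorem 1 and Corollary 1

Put $\Delta_l=\hat\beta_l-\beta^0$ and $\nu_l=N_l\lambda_l/n_l$. Define

$$F_l(\Delta)=\frac{\hat L_l(\beta^0+\Delta)-\hat L_l(\beta^0)}{\nu_l}+\|\beta^0+\Delta\|_1-\|\beta^0\|_1,\qquad V_l(\Delta)=\|\Delta\|_1+\frac{\Delta^\top H\Delta}{4\nu_l}.$$

The function $F_l$ is convex, and $F_l(0)=0$. The quadratic term in (2.2) is nonnegative at $\hat\beta_l$, zero at $\hat\beta_{l-1}$, and absent when $l=1$. Therefore

$$F_1(\Delta_1)\le0,\qquad F_l(\Delta_l)\le F_l(\Delta_{l-1})\quad(l\ge2).\tag{S.2}$$

This is the only property of the estimator that we use.

*Step 1: constants.* With $\rho=a^{5/2}c_1/c_0$, conditions (2.1) and (3.4) give

$$\nu_l\le al\lambda_l,\qquad\nu_{l-1}\le\rho\nu_l,\qquad\eta_l^2\le\sqrt s\,\nu_l,\qquad l\log p/n_l\le a\nu_l^2/c_0^2.\tag{S.3}$$

Set $C_2=C_1(c_1+1)^2+2$, $A=\max(8MC_2^2,12\rho^2)$ and $r_l=A^ls\nu_l$ for $l\geq1$. Since $N_l\ge a^{-b}N_b\ge(D/a)^bs^3\log p$, we have

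$$\eta_l\le(a/D)^{b/4},\qquad r_l/\eta_l\le ac_1bA^b(a/D)^{b/4}.$$

A sufficiently large constant $D$ thus ensures $r_l\le\eta_l\le r_0$ for $1\le l\le b$.

*Step 2: a two-sided bound on $F_l$.* Apply Lemma 2 to batch $l$ with $\phi(z,t)=L_{h_l}(z^\top\beta^0+t)-L_{h_l}(z^\top\beta^0)$, $\Lambda=1$, $r=r_l$ and $\tau=2l\log p$. By (S.3) and the choice of $c_0$, the resulting bound is at most $\nu_lr_l/8$. It holds for all $l$ outside an event of probability at most $\sum_{l\ge1}p^{-2l}\le p^{-1}$. The rest of the proof is deterministic.

Let $\|\Delta\|_1\le r_l$. The right side of (3.6) is at most $C_1(c_1+1)^2\sqrt s\,\nu_l\|\Delta\|_2$. Since $\beta^0$ is $s$-sparse, $\|\beta^0+\Delta\|_1-\|\beta^0\|_1$ differs from $\|\Delta\|_1$ by at most $2\sqrt s\|\Delta\|_2$. Hence

$$\Big|F_l(\Delta)-\|\Delta\|_1-\frac{\Delta^\top H\Delta}{2\nu_l}\Big|\le C_2\sqrt s\|\Delta\|_2+\frac{r_l}8\le\frac{\Delta^\top H\Delta}{4\nu_l}+MC_2^2s\nu_l+\frac{r_l}8.$$

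As $MC_2^2s\nu_l\le r_l/8$, it follows that

$$V_l(\Delta)-r_l/4\le F_l(\Delta)\le3V_l(\Delta)+r_l/4\qquad\text{whenever }\|\Delta\|_1\le r_l.\tag{S.4}$$

*Step 3: induction.* We show that $V_l(\Delta_l)\le r_l$ for every $l$. First, $F_l(\Delta_l)\le r_l/2$. For $l=1$ this follows from (S.2). For $l\ge2$, the induction hypothesis and (S.3) give

$$V_l(\Delta_{l-1})\le\rho V_{l-1}(\Delta_{l-1})\le\rho r_{l-1}\le\rho^2r_l/A\le r_l/12,$$

so $F_l(\Delta_l)\le F_l(\Delta_{l-1})\le r_l/2$ by (S.2) and (S.4).

If $V_l(\Delta_l)>r_l$, choose $t\in(0,1)$ with $V_l(t\Delta_l)=r_l$. Then $\|t\Delta_l\|_1\le r_l$, and (S.4) and convexity give

$$3r_l/4\le F_l(t\Delta_l)\le tF_l(\Delta_l)\le r_l/2.$$

This contradiction completes the induction. Consequently,

$$\|\Delta_l\|_1\le r_l=A^ls\nu_l,\qquad\|\Delta_l\|_2^2\le4M\nu_lr_l=4MA^ls\nu_l^2.$$

Since $\nu_l\le al\lambda_l$, Theorem 1 holds with $A_0=4aA\sqrt M$.

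For the corollary, (3.7) gives $D^b=N_b^{o(1)}$ and

$$\frac{s^3\log p}{N_b}=\Big(\frac{s^9\log p}{N_b}\Big)^{1/3}\Big(\frac{\log p}{N_b}\Big)^{2/3}=o(N_b^{-1/2}).\tag{S.5}$$

Thus $D^bs^3\log p\le N_b$ for all sufficiently large $N_b$. ∎

### S4. Proof of Lemma 3

Write $N=N_b$. By (S.3), (S.5) and $b=o(\log N)$, uniformly in $l\le b$,

$$\eta_l\le N^{-1/8+o(1)},\qquad\nu_l^2\le r_l\nu_l\le N^{o(1)}\eta_l^4,\qquad r_l\le N^{o(1)}s\sqrt{\log p/N}.\tag{S.6}$$

Fix $l,j,k$ and put $\tau=4l\log p$, so that $\tau/n_l\lesssim\nu_l^2$. We bound the centered $(j,k)$ entry of $\hat H_l$ at $\beta^0$, and then its increments.

For independent copies of a variable $X$ with $|X|\le B$ and $EX^2\le v$, Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) gives $|\bar X-EX|\le\sqrt{2v\tau/n}+2B\tau/n$ with probability at least $1-2e^{-\tau}$. Apply it to $X=z_jz_kL_{h_l}''(z^\top\beta^0)$. We may take $B=v=C/h_l$, because $K$ and the density of $z^\top\beta^0$ are bounded.

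For the increments, apply Lemma 2 to

$$\phi(z,t)=z_jz_k\{L_{h_l}''(z^\top\beta^0+t)-L_{h_l}''(z^\top\beta^0)\},$$

with $\Lambda=C/h_l^2$ and $r=r_l$. Combining both bounds with (3.5) gives

$$\sup_{\|\Delta\|_1\le r_l}\|\hat H_l(\beta^0+\Delta)-H\|_{\max}\lesssim h_l+r_l+\frac{\nu_l}{\sqrt{h_l}}+\frac{\nu_l^2}{h_l}+\frac{r_l\nu_l}{h_l^2}$$

for all $l$, outside an event of probability at most $3p^2\sum_{l\ge1}p^{-4l}\to0$.

The first two terms are $O(\eta_l)$. By (S.6), the others sum to at most $N^{o(1)}(\eta_l^{2-\alpha/2}+\eta_l^{4-2\alpha})$. This is $o(\eta_l)$, since both exponents exceed one. By Section S3, $\|\Delta_l\|_1\le r_l$ for all $l$ with probability tending to one. ∎

### S5. Proof of Lemma 4

We use the standard Dantzig selector argument (Bickel et al., 2009), with the thresholding device for weak sparsity found in Negahban et al. (2012).

The program defining $\hat\Theta$ separates over rows. Let $\theta$ and $\hat\theta$ be the $j$-th rows of $\Theta_0$ and $\hat\Theta$, written as columns, and put $v=\hat\theta-\theta$. Since $\|\bar Q\theta-e_j\|_\infty\le C_0\|\bar Q-H\|_{\max}\le\gamma$, the vector $\theta$ is feasible. Hence $\|\hat\theta\|_1\le\|\theta\|_1\le C_0$, and

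$$\|Hv\|_\infty\le\|\bar Q\hat\theta-e_j\|_\infty+\|(H-\bar Q)\hat\theta\|_\infty\le2\gamma.$$

It follows that $\|v\|_2^2\le Mv^\top Hv\le2M\gamma\|v\|_1$.

Let $T=\{k:|\theta_k|>\gamma\}$ and $\kappa=C_r\gamma^{1-q}$. Assumption 6 gives $\gamma|T|\le\kappa$ and $\|\theta_{T^c}\|_1\le\kappa$. From $\|\theta+v\|_1\le\|\theta\|_1$ we obtain

$$\|v\|_1\le2\|v_T\|_1+2\|\theta_{T^c}\|_1\le2\sqrt{2M\kappa\|v\|_1}+2\kappa\le\tfrac12\|v\|_1+(4M+2)\kappa.$$

Rearranging proves the lemma. ∎

### S6. Proof of Theorem 2

Write $N=N_b$, and work on the events of Section S3 and Lemma 3. For $0<t<1$ we have $\sum_ln_lN_l^{-t}\le\int_0^Nw^{-t}\,dw$. Hence $\sum_lw_l\eta_l\le2\eta_b$ and $\sum_lw_l\eta_l^2\le2\eta_b^2$. In particular, $C_0\|\bar Q-H\|_{\max}\le2C_3C_0\eta_b\le\gamma$, so Lemma 4 applies.

Put $\bar S=\sum_lw_l\hat S_l(\beta^0)$ and

$$T_l=\hat S_l(\hat\beta_l)-\hat S_l(\beta^0)-\hat H_l(\hat\beta_l)\Delta_l=\int_0^1\{\hat H_l(\beta^0+t\Delta_l)-\hat H_l(\hat\beta_l)\}\Delta_l\,dt.$$

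Lemma 3 gives $\|T_l\|_\infty\le2C_3\eta_lr_l$. The vector $\bar S$ is an average of $N$ independent vectors with entries bounded by $u$, and $\|E\bar S\|_\infty\lesssim\eta_b^2$ by (3.5). Hoeffding's inequality and a union bound therefore give $\sqrt N\|\bar S\|_\infty=O_p(\sqrt{s\log p})$.

The sum in (2.3) equals $\bar S+\bar Q\Delta_b+\sum_lw_lT_l$, and $Z_b+B_b=-\sqrt N\Theta_0\bar S$. This yields the usual debiasing decomposition (Zhang and Zhang, 2014; van de Geer et al., 2014):

$$U_b/\sqrt N=(I-\hat\Theta\bar Q)\Delta_b-\hat\Theta\sum_lw_lT_l-(\hat\Theta-\Theta_0)\bar S.$$

The first two terms have $\ell_\infty$-norms summing to at most $3\gamma\max_{1\le l\le b}r_l$. By (S.6) and Lemma 4,

$$\|U_b\|_\infty=O_p\Big(N^{o(1)}\gamma s\sqrt{\log p}+C_r\gamma^{1-q}\sqrt{s\log p}\Big).\tag{S.7}$$

Now $\gamma^4\lesssim C_0^4s^5\ell_b\log p/N$. The fourth power of the second term in (S.7) is therefore at most a constant times

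$$C_r^4C_0^{4-4q}s^{7-5q}(\log p)^{3-q}(\ell_b/N)^{1-q},$$

which tends to zero by (3.8).

For the first term, Assumptions 2 and 6 give $M^{-1}\le C_0\le M^{1-q}C_r$. Raising (3.8) to the power $1/(1-q)$ thus shows that

$$C_0^8s^{13}\log^3p=o(N).\tag{S.8}$$

Also $\ell_b=N^{o(1)}$ and $\log^3p=O(N^{3/4})$. The fourth power of the first term is then at most

$$N^{o(1)}\frac{C_0^4s^9\log^3p}N\le N^{o(1)}\Big(\frac{C_0^8s^{13}\log^3p}N\Big)^{9/13}\Big(\frac{\log^3p}N\Big)^{4/13}\le N^{-1/13+o(1)}.$$

Hence $\|U_b\|_\infty=o_p(1)$.

Finally, Assumption 2 and (3.5) give $\|B_b\|_\infty\le\|B_b\|_2\lesssim N^{-1/2}\sum_ln_lh_l^2$. By (S.8),

$$s\log p=(s^{13}\log^3p)^{1/13}(\log p)^{10/13}=o(N^{7/26}).$$

For $h_l=\eta_l^{7/5}$, this gives $\max_lh_l^2\le N^{-133/260+o(1)}=o(N^{-1/2})$, so $\|B_b\|_\infty\to0$. ∎
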